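\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\kl}{\operatorname{kl}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Regret of Greedy Learning-to-Defer via Score Ratios:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-to-defer (L2D) asks whether each forecast should be made internally
or bought from an expert. Montreuil, Yu, Carlier, Ng, and Ooi showed that
their greedy router, L2D-SLDS, needs no exploration if live feedback exposes
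cost differences or if an archive tells the candidate models apart. We give a
short common proof of both regret theorems. The arithmetic--geometric mean
inequality, applied to a score ratio, controls the model weights. A decision
inequality converts this control into regret; it is used once under the true
law and once under the router's own mixture. With no added hypothesis, we
recover the live-feedback theorem with its constants, the archive theorem
with a smaller bound, and both $O(\sqrt T)$ rates.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In learning-to-defer (L2D), a prediction can be made in-house or obtained
from an expert for a fee \citep{madras2018,mozannar2020}. When this choice is
repeated along a time series, the learner sees only the forecasts it buys. A
router that always takes the action it believes cheapest could therefore
overlook a better expert indefinitely.

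\citet{montreuil2026slds} identify two situations in which this does not
happen. Their router averages $L$ candidate models with exponential weights
and acts greedily. Their Theorem~2 bounds its regret when the observed errors
control the errors in cost differences. Their Theorem~3 bounds it when a
calibration archive or the live data separate the inaccurate candidates from
an accurate one. The proofs use four auxiliary results: a moment-score
budget, a score contraction, a two-phase evidence lemma, and a certificate
for moment errors.

We shorten the argument with three observations. First, an exponentiated
score difference is a geometric mean. Bounding it by the arithmetic mean
yields both the aggregation bound and the contraction. Second, the inverse
calibration weight of any candidate is bounded by its score ratio against the
aggregate forecast. The mixing step before deployment thus adds just one
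comparison, with a forecaster that follows the aggregate and then a rival.
Third, the internal forecast and the routing choice together form a nearly
optimal decision under the router's mixture. The archive theorem therefore
needs no estimate of the error of the internal forecast.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}[label=\textbf{\roman*)},leftmargin=*,nosep]
\item \textbf{One argument for both guarantees.} Two elementary inequalities,
\eqref{eq:amgm} and \eqref{eq:decision}, drive the whole analysis, which
imports no lemma from the original paper (Appendix~\ref{app:proofs}).
\item \textbf{Live feedback at full strength.} We obtain the original bound
for every predictable comparator by tracking a single error sequence
(Theorem~\ref{thm:live}).
\item \textbf{A shorter and sharper archive bound.} Two comparisons per rival
replace $L+1$. The terms due to internal estimation error disappear, as does
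a factor $L^{3/4}$ in the price of mixing (Theorem~\ref{thm:archive}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

\noindent\textbf{Deferral and greedy decisions.}
Supervised deferral for regression is studied by \citet{mao2024}, and an
optimistic online router that corrects purchased answers by
\citet{montreuil2026query}. Greedy bandit algorithms succeed under covariate
diversity \citep{bastani2021} or self-identifiability \citep{slivkins2025}.
The closest work is \citet{montreuil2026slds}, whose proofs are the only ones
we know of the results below. The algorithm, the assumptions, and the
original bounds are theirs. We also keep their outline for live feedback,
their fourth-root odds discounted by reference error, their splitting of the
mixed weight, and their estimates for the two rates.

\medskip\noindent\textbf{Aggregation and likelihood ratios.}
Our tools are classical. Telescoping exponential weights goes back to
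\citet{vovk1990}, and its use for cumulative Kullback--Leibler risk to
\citet{barron1987}. \citet{foster2021} use the logarithmic loss on
$[0,1]$-valued outcomes in contextual bandits. Deriving the concavity of a
geometric mean from the arithmetic--geometric mean inequality is a textbook
device \citep{hardy1934}, and linearizing in a bounded observation is
familiar from \citet{hoeffding1963} and \citet{waudbysmith2024}. Fractional
likelihood ratios control posterior mass in \citet{walker2001} and
\citet{kleijn2006}; \citet{jiang2026} bound a capped fourth-root ratio
against an approximate comparator by similar means. Reading a mixing step as
a switch of forecaster comes from fixed share
\citep{herbster1998,koolen2013}. The comparison under the mixture is the
usual plug-in argument \citep{devroye1996}, applied here to the forecast and
the action jointly.

\section{Background}
\label{sec:background}

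\subsection{Protocol and Comparator}
We recall the setting of \citet{montreuil2026slds}, conditioning throughout
on the data used to fit the candidates. Calibration occupies the dates
$1-N,\ldots,0$ and deployment the dates $1,\ldots,T$. The letter $s$ denotes
any date and $t$ a deployment date. The increasing $\sigma$-fields
$\mathcal P_s$ hold the information available before acting, including all
earlier feedback and the current action set
$\mathcal A_s\subseteq\{0,\ldots,K\}$, which contains $0$. \emph{Predictable}
means $\mathcal P_s$-measurable.

The target $y_s$, the expert forecasts $h_{s,k}$, and the internal forecast
$h_{s,0}=f_s$ lie in $[-B,B]$. With fees $\beta_0=0$ and
$0\le\beta_k\le\beta_{\max}$, action $k$ costs
\[
 C_{s,k}=(h_{s,k}-y_s)^2+\beta_k\in[0,C_*],\qquad C_*=4B^2+\beta_{\max}.
\]
The action does not affect the target or the experts' forecasts. Given a
predictable $\varphi_t\in[-B,B]$, let $C^\varphi_{t,k}$ be the same cost with
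$\varphi_t$ in place of $f_t$, and let $k_t^\varphi\in\mathcal A_t$ be a
predictable minimizer of $\E[C^\varphi_{t,k}\mid\mathcal P_t]$. The regret of
the router's predictable actions $I_t$ is
\[
 \Reg_T(\varphi)=\E\sum_{t=1}^T\rho_t,\qquad
 \rho_t=\E\bigl[C_{t,I_t}-C^\varphi_{t,k_t^\varphi}\bigm|\mathcal P_t\bigr]
 \le C_*.
\]
One may take $\varphi_t=y_t^\star=\E[y_t\mid\mathcal P_t]$.

We write $\mu[F]$ for the mean of $F$ under a law $\mu$ of the target and
expert forecasts $(Y,H_1,\ldots,H_K)$, and $\mu_s^\star$ for their true law
given $\mathcal P_s$. Inside $\mu[\cdot]$, costs are functions of these
variables and predictable quantities are constants.

\subsection{The Greedy Router}
Each candidate $j\in\{1,\ldots,L\}$ supplies a predictable law $Q_{s,j}$ on
$[-B,B]^{K+1}$. In L2D-SLDS it comes from a switching state-space model, a
fact we never use. Its normalized moments are
\[
 a^0_{s,j}=\frac{Q_{s,j}[Y]+B}{2B},\qquad
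 c^0_{s,j,k}=\frac{Q_{s,j}[C_{s,k}]}{C_*}.
\]
Integration is \emph{exact} if the router uses these values.
Theorem~\ref{thm:live} also allows any predictable approximations in $[0,1]$.
The true counterparts, computed under $\mu_s^\star$, are $a_s^\star$ and
$c^\star_{s,k}$.

Fix $\epsilon\in(0,1)$. Dropping the superscript $0$ denotes the smoothing
$v\mapsto(1-\epsilon)v+\epsilon/2$, and dropping $j$ denotes the average
under the current weights $w_{s,j}$. The router sets
\[
 f_s=2Ba_s-B,\qquad
 I_t\in\arg\min_{k\in\mathcal A_t}c_{t,k}
      =\arg\min_{k\in\mathcal A_t}c^0_{t,k}.
\]

The feedback at date $s$ includes a vector $\vect W_s\in[0,1]^{m_s}$ of
scored channels. One channel is $(y_s+B)/(2B)$. The others are $C_{s,k}/C_*$,
for all $k\in\mathcal A_s$ in calibration and for $k=I_t$ alone in
deployment, so that $m_t=2$. Put $\vect p_s=\E[\vect W_s\mid\mathcal P_s]$.
Let $\vect q_{s,j}$ list candidate $j$'s smoothed moments for these channels,
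and let $\bar{\vect q}_s=\sum_jw_{s,j}\vect q_{s,j}$. The score of
$\vect q\in(0,1)^{m_s}$ is
\[
 \ell_s(\vect q)=-\frac1{m_s}\sum_{i=1}^{m_s}
 \bigl\{W_{s,i}\log q_i+(1-W_{s,i})\log(1-q_i)\bigr\}.
\]
After each date, the weights are multiplied by $e^{-\ell_s(\vect q_{s,j})}$
and normalized. Calibration begins with weights $1/L$ and ends with weights
$\nu_j$. Deployment begins with $w_{1,j}=(1-\zeta)\nu_j+\zeta/L$, where
$0<\zeta<1$.

\section{Score Ratios and Regret}
\label{sec:main}

\subsection{Two Elementary Inequalities}
Let $\vect q,\vect r\in(0,1)^{m_s}$ and $\theta>0$. The score ratio
$e^{\theta\{\ell_s(\vect r)-\ell_s(\vect q)\}}$ is a geometric mean of $2m_s$
numbers, with weights $W_{s,i}/m_s$ and $(1-W_{s,i})/m_s$ that sum to one. It
is therefore at most their arithmetic mean:
\begin{equation}
\label{eq:amgm}
 e^{\theta\{\ell_s(\vect r)-\ell_s(\vect q)\}}
 \le\frac1{m_s}\sum_{i=1}^{m_s}\left\{
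 W_{s,i}\Bigl(\frac{q_i}{r_i}\Bigr)^{\theta}
 +(1-W_{s,i})\Bigl(\frac{1-q_i}{1-r_i}\Bigr)^{\theta}\right\}.
\end{equation}
The right side is affine in $\vect W_s$, so dependence between channels plays
no role. For $\theta=1$ it is also affine in $\vect q$.

Next, $C_{t,k}$ and $C^\varphi_{t,k}$ differ only for $k=0$. In that case
their difference has mean $(f_t-\mu[Y])^2-(\varphi_t-\mu[Y])^2$ under a law
$\mu$. Hence, for \emph{every} $\mu$ and every $k\in\mathcal A_t$,
\begin{equation}
\label{eq:decision}
 \mu[C_{t,I_t}-C^\varphi_{t,k}]
 \le\mu[C_{t,I_t}-C_{t,k}]+(f_t-\mu[Y])^2.
\end{equation}
The two theorems come from two choices of $\mu$.

\subsection{Regret from Live Feedback}
Here we condition on the calibration data as well. With $\kl$ the Bernoulli
Kullback--Leibler divergence, put
\[
 \Delta_{t,j}=\kl(a_t^\star,a_{t,j})+\kl(c^\star_{t,I_t},c_{t,j,I_t}),\qquad
 \mathcal B_T=\min_j\Bigl\{2\log\frac1{w_{1,j}}
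                    +\E\sum_{t=1}^T\Delta_{t,j}\Bigr\}.
\]

\begin{assumption}[Cost contrasts]
\label{ass:contrast}
For a constant $\Lambda\ge0$ and predictable $\xi_t\ge0$, almost surely for
all $t$ and $k\in\mathcal A_t$,
\[
 \bigl|(c^0_{t,I_t}-c^0_{t,k})-(c^\star_{t,I_t}-c^\star_{t,k})\bigr|
 \le\Lambda\bigl\|(a^0_t-a^\star_t,\;c^0_{t,I_t}-c^\star_{t,I_t})\bigr\|_2
 +\xi_t.
\]
\end{assumption}

\begin{restatable}[Live feedback]{theorem}{LiveRegret}
\label{thm:live}
Under Assumption~\ref{ass:contrast}, for every predictable $\varphi$ with
values in $[-B,B]$,
\[
 \Reg_T(\varphi)\le C_*\Lambda\sqrt{T\mathcal B_T/2}
 +C_*\Lambda\epsilon T/\sqrt2+C_*\E\sum_t\xi_t+2B^2\mathcal B_T.
\]
\end{restatable}

This is Theorem~2 of \citet{montreuil2026slds}. Under the true law, both
terms of \eqref{eq:decision} are controlled by
$\|\bar{\vect q}_t-\vect p_t\|_2$, and \eqref{eq:amgm} bounds the expected
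sum of its squares.

\subsection{Regret from the Archive}
Expectations now include calibration. Fix a set $\mathcal G$ of candidates
and a reference $j^\circ\in\mathcal G$. Write $\vect r_s=\vect q_{s,j^\circ}$,
and define
\[
 e_s=\frac1{m_s}\sum_i\frac{(p_{s,i}-r_{s,i})^2}{r_{s,i}(1-r_{s,i})},\qquad
 \gamma_s(\vect q)=\frac{\|\vect q-\vect r_s\|_2^2}{m_s}.
\]

\begin{assumption}[Accuracy and separation]
\label{ass:archive}
There are constants $\kappa_t,A,\gamma_{\rm H},\gamma_{\rm L}\ge0$ and an
event $\mathcal C$ of probability at least $1-\delta$ on which the following
hold.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item For all $t$ and $j\in\mathcal G$, the true law of $Y$, and that of each
pair $(Y,H_k)$ with $k$ available, has a density $g$ relative to the
corresponding marginal of $Q_{t,j}$, with $Q_{t,j}[(g-1)^2]\le\kappa_t$.
\item The reference error satisfies $\sum_{s=1-N}^Te_s\le A$.
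\item Every $j\notin\mathcal G$ satisfies
$\sum_{s\le0}\gamma_s(\vect q_{s,j})\ge N\gamma_{\rm H}^2$ and
$\sum_{t=1}^n\gamma_t(\vect q_{t,j})\ge n\gamma_{\rm L}^2$ for all $n\le T$.
\end{enumerate}
\end{assumption}

Set
\[
 U=(L-1)e^{A/2}\Bigl\{e^{-N\gamma_{\rm H}^2/4}
      +\Bigl(\frac{\zeta}{1-\zeta}\Bigr)^{1/4}\Bigr\},\qquad
 \bar b_t=\min\bigl\{1,Ue^{-(t-1)\gamma_{\rm L}^2/4}\bigr\}.
\]

\begin{restatable}[Archive and live separation]{theorem}{ArchiveRegret}
\label{thm:archive}
Under Assumption~\ref{ass:archive} and exact integration, for every
predictable $\varphi$ with values in $[-B,B]$,
\[
 \Reg_T(\varphi)\le C_*\sum_t\sqrt{\kappa_t}+B^2\epsilon^2T
 +2C_*\sum_t\bar b_t+C_*T\delta.
\]
\end{restatable}

This implies Theorem~3 of \citet{montreuil2026slds} term by term, in both its
almost-sure and its high-probability form. That theorem has
$B^2\sum_t(\sqrt{\kappa_t}+\epsilon)^2$ in place of $B^2\epsilon^2T$ and
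$2C_*+4B^2$ in place of $2C_*$, and the second term of its $U$ is larger by
the factor $L^{3/4}$. The first two gains arise because, under the router's
mixture, the right side of \eqref{eq:decision} is at most $B^2\epsilon^2$
whatever the quality of the candidates.

\begin{corollary}[Square-root rates]
\label{cor:rates}
Let $\epsilon=1/(T+1)$.
\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item If Assumption~\ref{ass:contrast} holds with $\xi_t=0$ and some
candidate's unsmoothed moments are the true ones, then
$\Reg_T(y^\star)\le C_*(1+2\Lambda)\sqrt{T\log(eL/\zeta)}$.
\item Fix $L,B,\beta_{\max},c$, and $\gamma_{\rm H}>0$, and let integration
be exact. Suppose that, almost surely, Assumption~\ref{ass:archive}(a) holds
with bound $c/T$ in both phases and (c) holds with $\gamma_{\rm L}=0$. If
$2\gamma_{\rm H}^{-2}\log T\le N=O(T)$ and $\zeta=O(T^{-2})$, then
$\Reg_T(y^\star)=O(\sqrt T)$.
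\end{enumerate}
\end{corollary}

This covers their Corollary~4, which takes $N$ to be a large multiple of
$\log(T+1)$ and $\zeta=O((T+1)^{-4})$.

\section{Comparison with the Original Proof}
\label{sec:comparison}

Table~\ref{tab:comparison} lists the steps that change. For
Theorem~\ref{thm:live}, the classical route from cumulative score to squared
error is retained, and the saving consists of the first two rows. The larger
saving is in Theorem~\ref{thm:archive}, which now reuses the aggregation
bound. Its proof treats the forecast, the routing choice, and the failure
event in one pass.

\begin{table}[htbp]
\caption{Steps of the original analysis and their replacements.}
\label{tab:comparison}
\centering\small
\begin{tabular}{p{0.17\textwidth}p{0.42\textwidth}p{0.31\textwidth}}
\toprule
Step & \citet{montreuil2026slds} & This paper\\
\midrule
Aggregation & Hessian of a weighted geometric mean, signed by
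Cauchy--Schwarz & Average \eqref{eq:amgm} over candidates\\[2pt]
Live regret & An intermediate oracle and a separate divergence bound for the
forecast & \eqref{eq:decision} under the true law\\[2pt]
Contraction & Chord bound, Cauchy--Schwarz, affinity estimate, conditional
H\"older & \eqref{eq:amgm}, $2xy\le x^2+y^2$, one-line affinity
estimate\\[2pt]
Mixing step & $L+1$ terms per rival, with supermartingales indexed by pairs
of candidates & Two forecasters per rival\\[2pt]
Archive regret & Separate error envelopes for the costs and for the target
& \eqref{eq:decision} under the mixture\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Both guarantees for greedy L2D-SLDS follow from one inequality for scores and
one for decisions. The resulting proof keeps every hypothesis unchanged,
reproduces the live-feedback bound, and improves the archive bound.

\subsection*{AI Use Statement}
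An AI system derived the proofs and wrote this paper. The proofs have not
been formally verified.

\begin{thebibliography}{99}
\small
\bibitem[Barron(1987)]{barron1987}
A.~R. Barron. Are Bayes rules consistent in information? In \emph{Open
Problems in Communication and Computation}. Springer, 1987.

\bibitem[Bastani et~al.(2021)]{bastani2021}
H.~Bastani, M.~Bayati, and K.~Khosravi. Mostly exploration-free algorithms
for contextual bandits. \emph{Management Science}, 67(3), 2021.

\bibitem[Devroye et~al.(1996)]{devroye1996}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of
Pattern Recognition}. Springer, 1996.

\bibitem[Foster and Krishnamurthy(2021)]{foster2021}
D.~J. Foster and A.~Krishnamurthy. Efficient first-order contextual bandits:
Prediction, allocation, and triangular discrimination. In \emph{NeurIPS},
2021.

\bibitem[Hardy et~al.(1934)]{hardy1934}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge
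University Press, 1934.

\bibitem[Herbster and Warmuth(1998)]{herbster1998}
M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine
Learning}, 32(2), 1998.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[Jiang et~al.(2026)]{jiang2026}
T.~Jiang, H.~Zhang, Y.~Li, and S.~Cai. Square-root error amplification in
proper autoregressive learning. arXiv:2611.40738, 2026.

\bibitem[Kleijn and van~der Vaart(2006)]{kleijn2006}
B.~J.~K. Kleijn and A.~W. van~der Vaart. Misspecification in
infinite-dimensional Bayesian statistics. \emph{Annals of Statistics}, 34(2),
2006.

\bibitem[Koolen and de~Rooij(2013)]{koolen2013}
W.~M. Koolen and S.~de~Rooij. Universal codes from switching strategies.
arXiv:1311.6536, 2013.

\bibitem[Madras et~al.(2018)]{madras2018}
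D.~Madras, T.~Pitassi, and R.~Zemel. Predict responsibly: Improving fairness
and accuracy by learning to defer. In \emph{NeurIPS}, 2018.

\bibitem[Mao et~al.(2024)]{mao2024}
A.~Mao, M.~Mohri, and Y.~Zhong. Regression with multi-expert deferral. In
\emph{ICML}, 2024.

\bibitem[Montreuil et~al.(2026a)]{montreuil2026slds}
Y.~Montreuil, L.~Yu, A.~Carlier, L.~X. Ng, and W.~T. Ooi. Learning-to-defer
in non-stationary time series via switching state-space models.
arXiv:2601.22538, 2026a.

\bibitem[Montreuil et~al.(2026b)]{montreuil2026query}
Y.~Montreuil, A.~Carlier, L.~X. Ng, and W.~T. Ooi. A query is not a
commitment: Learning to correct expert answers in online deferral.
arXiv:2610.07084, 2026b.

\bibitem[Mozannar and Sontag(2020)]{mozannar2020}
H.~Mozannar and D.~Sontag. Consistent estimators for learning to defer to an
expert. In \emph{ICML}, 2020.

\bibitem[Slivkins et~al.(2025)]{slivkins2025}
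A.~Slivkins, Y.~Xu, and S.~Zuo. Greedy algorithm for structured bandits: A
sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

\bibitem[Vovk(1990)]{vovk1990}
V.~Vovk. Aggregating strategies. In \emph{COLT}, 1990.

\bibitem[Walker and Hjort(2001)]{walker2001}
S.~Walker and N.~L. Hjort. On Bayesian consistency. \emph{Journal of the
Royal Statistical Society B}, 63(4), 2001.

\bibitem[Waudby-Smith and Ramdas(2024)]{waudbysmith2024}
I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables
by betting. \emph{Journal of the Royal Statistical Society B}, 86(1), 2024.
\end{thebibliography}

\appendix

\section{Notation and Reading Guide}
\label{app:guide}
Appendix~\ref{app:live} is the entire proof of Theorem~\ref{thm:live}.
Appendix~\ref{app:archive} adds one lemma and proves
Theorem~\ref{thm:archive}. Appendix~\ref{app:rates} derives the rates. On the
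scored channels, $\vect p_s$ is the true mean, $\vect q_{s,j}$ a candidate's
forecast, $\bar{\vect q}_s$ the aggregate, and $\vect r_s$ the reference. All
these forecasts have entries in $[\epsilon/2,1-\epsilon/2]$, so their scores
are bounded and integrable.

\section{Proofs of the Guarantees}
\label{app:proofs}

\subsection{Weights and Live Feedback}
\label{app:live}

\begin{lemma}[Weight growth]
\label{lem:weights}
If a phase takes the weights from $\vect u$ to $\vect u'$, then for every $j$,
\[
 \sum_{s\text{ in the phase}}
 \bigl\{\ell_s(\bar{\vect q}_s)-\ell_s(\vect q_{s,j})\bigr\}
 \le\log(u'_j/u_j).
\]
\end{lemma}
\begin{proof}
For $\theta=1$ and $\vect r=\bar{\vect q}_s$, the right side of
\eqref{eq:amgm} is affine in $\vect q$ and equals one at $\bar{\vect q}_s$.
Averaging over candidates gives
$\sum_jw_{s,j}e^{-\ell_s(\vect q_{s,j})}\le e^{-\ell_s(\bar{\vect q}_s)}$.
Each update thus multiplies the weight of $j$ by at least
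$e^{\ell_s(\bar{\vect q}_s)-\ell_s(\vect q_{s,j})}$.
\end{proof}

\LiveRegret*
\begin{proof}
Let $d_t=\|\bar{\vect q}_t-\vect p_t\|_2
=\|(a_t-a_t^\star,\;c_{t,I_t}-c^\star_{t,I_t})\|_2$. Apply
\eqref{eq:decision} with $\mu=\mu_t^\star$ and $k=k_t^\varphi$. Its right
side is $C_*(c^\star_{t,I_t}-c^\star_{t,k})+4B^2(a_t-a_t^\star)^2$. Since
$c^0_{t,I_t}\le c^0_{t,k}$, Assumption~\ref{ass:contrast} bounds the cost
difference. Smoothing moves each of the two moments by at most $\epsilon/2$,
so
\begin{equation}
\label{eq:live-round}
 \rho_t\le C_*\Lambda(d_t+\epsilon/\sqrt2)+C_*\xi_t+4B^2d_t^2.
\end{equation}
The score is affine in $\vect W_t$, and
$\kl(p,q)=\int_p^q\frac{x-p}{x(1-x)}\,dx\ge2(p-q)^2$. Hence, for every $j$,
\[
 2\,\E\bigl[\ell_t(\bar{\vect q}_t)-\ell_t(\vect q_{t,j})
      \bigm|\mathcal P_t\bigr]
 =\kl(a_t^\star,a_t)+\kl(c^\star_{t,I_t},c_{t,I_t})-\Delta_{t,j}
 \ge2d_t^2-\Delta_{t,j}.
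\]
By Lemma~\ref{lem:weights}, these score differences sum to at most
$\log(1/w_{1,j})$. Therefore $\E\sum_td_t^2\le\mathcal B_T/2$, and
$\E\sum_td_t\le\sqrt{T\mathcal B_T/2}$ by Cauchy--Schwarz. Summing
\eqref{eq:live-round} finishes the proof.
\end{proof}

\subsection{Separated Forecasters and the Archive}
\label{app:archive}
A \emph{forecaster} is any predictable sequence $\vect q=(\vect q_s)$ over
both phases, with $\vect q_s\in(0,1)^{m_s}$. It need not be a candidate. For
$0\le n\le T$, its score ratio against the reference is
\[
 Z_n(\vect q)=\exp\sum_{s=1-N}^n
 \bigl\{\ell_s(\vect r_s)-\ell_s(\vect q_s)\bigr\}.
\]

\begin{lemma}[Separated forecasters]
\label{lem:test}
If $\sum_{s\le n}e_s\le A$ and $\sum_{s\le n}\gamma_s(\vect q_s)\ge\Gamma$ on
an event $\mathcal C$, for constants $A$ and $\Gamma$, then
$\E[Z_n(\vect q)^{1/4}\mathbf1_{\mathcal C}]\le e^{A/2-\Gamma/4}$.
\end{lemma}
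\begin{proof}
Take $\theta=1/4$ in \eqref{eq:amgm} and condition on $\mathcal P_s$, which
replaces $\vect W_s$ by $\vect p_s$. Consider one channel, with entries
$p,q,r$. Since $p(q/r)^{1/4}=(p/\sqrt r)(qr)^{1/4}$, and likewise for the
complements, $2xy\le x^2+y^2$ bounds its term by
\[
 \frac12\Bigl\{\frac{p^2}r+\frac{(1-p)^2}{1-r}\Bigr\}
 +\frac12\Bigl\{\sqrt q\sqrt r+\sqrt{1-r}\sqrt{1-q}\Bigr\}.
\]
The first brace equals $1+(p-r)^2/\{r(1-r)\}$. By Cauchy--Schwarz, the second
is at most $\sqrt{(q+1-r)(r+1-q)}=\sqrt{1-(q-r)^2}\le1-(q-r)^2/2$. Averaging
over channels gives
\[
 \E\bigl[e^{\{\ell_s(\vect r_s)-\ell_s(\vect q_s)\}/4}\bigm|\mathcal P_s\bigr]
 \le1+e_s/2-\gamma_s(\vect q_s)/4
 \le\exp\{e_s/2-\gamma_s(\vect q_s)/4\}.
\]
The last exponent is predictable, so conditioning one date at a time yields
\[
 \E\Bigl[Z_n(\vect q)^{1/4}
 \exp\sum_{s\le n}\{\gamma_s(\vect q_s)/4-e_s/2\}\Bigr]\le1.
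\]
The integrand is nonnegative, and on $\mathcal C$ the sum is at least
$\Gamma/4-A/2$.
\end{proof}

\ArchiveRegret*
\begin{proof}
\emph{Decisions.} Let $Q_t=\sum_jw_{t,j}Q_{t,j}$. Then $I_t$ minimizes
$Q_t[C_{t,k}]$ and $f_t=(1-\epsilon)Q_t[Y]$. Applying \eqref{eq:decision}
with $\mu=Q_t$ gives
\[
 Q_t\bigl[C_{t,I_t}-C^\varphi_{t,k_t^\varphi}\bigr]\le B^2\epsilon^2.
\]
Let $F$ be either of these two costs. It lies in $[0,C_*]$ and depends only
on $Y$ or on one pair $(Y,H_k)$. On $\mathcal C$, every $j\in\mathcal G$
therefore satisfies
\[
 |\mu_t^\star[F]-Q_{t,j}[F]|=\bigl|Q_{t,j}[(g-1)(F-C_*/2)]\bigr|
 \le C_*\sqrt{\kappa_t}/2.
\]
For any other candidate the difference is at most $C_*$. With
$b_t=\sum_{j\notin\mathcal G}w_{t,j}$, passing from $Q_t$ to $\mu_t^\star$ in
both costs gives
\begin{equation}
\label{eq:archive-round}
 \rho_t\le B^2\epsilon^2+C_*\sqrt{\kappa_t}
 +2C_*b_t\mathbf1_{\mathcal C}+C_*\mathbf1_{\mathcal C^c}.
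\end{equation}

\emph{Weights.} Fix $j\notin\mathcal G$ and put $\eta=\zeta/(1-\zeta)$. Let
the forecaster $\vect q_j$ follow candidate $j$ throughout. Let $\vect q'_j$
follow the aggregate during calibration and candidate $j$ afterwards. The
update rule gives $\nu_j/\nu_{j^\circ}=Z_0(\vect q_j)$, and
Lemma~\ref{lem:weights} for $j^\circ$ gives
$1/(L\nu_{j^\circ})\le Z_0(\vect q'_j)$. Thus
\[
 \frac{w_{1,j}}{w_{1,j^\circ}}
 \le\frac{(1-\zeta)\nu_j+\zeta/L}{(1-\zeta)\nu_{j^\circ}}
 \le Z_0(\vect q_j)+\eta Z_0(\vect q'_j).
\]
Each live date multiplies these odds and both score ratios by the same
factor, so
\[
 w_{t,j}\le w_{t,j}/w_{t,j^\circ}
 \le Z_{t-1}(\vect q_j)+\eta Z_{t-1}(\vect q'_j).
\]
Because $w_{t,j}\le w_{t,j}^{1/4}$ and the fourth root is subadditive,
\[
 w_{t,j}\le Z_{t-1}(\vect q_j)^{1/4}+\eta^{1/4}Z_{t-1}(\vect q'_j)^{1/4}.
\]
Apply Lemma~\ref{lem:test} to $\vect q_j$ with
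$\Gamma=N\gamma_{\rm H}^2+(t-1)\gamma_{\rm L}^2$, and to $\vect q'_j$ with
$\Gamma=(t-1)\gamma_{\rm L}^2$. Summing over at most $L-1$ rivals and using
$b_t\le1$ gives $\E[b_t\mathbf1_{\mathcal C}]\le\bar b_t$. Now take
expectations in \eqref{eq:archive-round} and sum over $t$.
\end{proof}

\subsection{The Square-Root Rates}
\label{app:rates}
\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Smoothing keeps at least a fraction $1-\epsilon=T/(T+1)$ of each of the two
Bernoulli masses $v$ and $1-v$.

(i) The exact candidate thus has $\Delta_{t,j}\le2\log(1+1/T)\le2/T$. As
$w_{1,j}\ge\zeta/L$, we get $\mathcal B_T\le2\lambda$ with
$\lambda=\log(eL/\zeta)\ge1$. Theorem~\ref{thm:live} bounds the regret by
$2C_*\Lambda\sqrt{T\lambda}+C_*\lambda$, which suffices when $\lambda\le T$.
Otherwise the trivial bound $C_*T$ suffices.

(ii) Let $F\in[0,1]$ be a scored channel, with true mean $p$ and smoothed
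reference forecast $r$, and let $Q=Q_{s,j^\circ}$. Cauchy--Schwarz gives
$p^2=Q[gF]^2\le Q[g^2F]\,Q[F]\le Q[g^2F]\,r/(1-\epsilon)$. Combining this
with the same bound for $1-F$,
\[
 1+\frac{(p-r)^2}{r(1-r)}=\frac{p^2}r+\frac{(1-p)^2}{1-r}
 \le\frac{Q[g^2]}{1-\epsilon}\le\Bigl(1+\frac cT\Bigr)\Bigl(1+\frac1T\Bigr).
\]
Hence $e_s\le(2c+1)/T$, and Assumption~\ref{ass:archive}(b) holds with
$A=(2c+1)(N+T)/T=O(1)$. The choices of $N$ and $\zeta$ give $U=O(T^{-1/2})$.
Theorem~\ref{thm:archive} then bounds the regret by
$C_*\sqrt{cT}+B^2/T+2C_*TU=O(\sqrt T)$.
\end{proof}

\end{document}
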